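# Removing the bias caused by finitely many linear clusters of outliers in multivariate regression with continuous predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

High-breakdown regression estimators stay bounded under bad leverage points, but are in general biased by them. We show that this bias can be removed when the outliers form finitely many clusters, each following a linear model with its own unknown predictor and error distributions. The clusters may overlap the regular observations, and no symmetry or moments are needed. We assume that the regular predictors have a density. We also assume either that the regular observations are a majority, or that their slope is nonzero and the outlying clusters have slope zero; in the second case any outlier fraction below one is allowed. The slope is then identified. Suppose also that the number of clusters and all slopes are bounded, and that the outlying slopes stay away from the regular one. Then a minimum distance estimator converges at rate $n^{-1/2}$, uniformly over the outliers, and confidence sets of that diameter have guaranteed finite-sample coverage. For such confidence sets, neither the bound on the number of clusters nor the separation of slopes can be dropped. For mixtures of a known number of regressions with distinct bounded slopes and with predictor densities, we also obtain asymptotically normal estimators of all slopes, without smoothing.

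*Key words:* Bad leverage points, identifiability, mixture of regressions, multivariate regression, robust inference.

## 1 Introduction

This paper studies inference for the slope of a multivariate regression when a fixed fraction of the sample consists of outliers, bad leverage points included. The regular observations $\mathbf z=(\mathbf u^T,\mathbf y^T)^T$ follow the model

$$\mathbf y=B^T\mathbf u+\mathbf e, \tag{1}$$

with predictor $\mathbf u\in\mathbb R^p$, response $\mathbf y\in\mathbb R^q$ and slope $B\in\mathbb R^{p\times q}$. The error $\mathbf e$ is independent of $\mathbf u$. Its distribution is unknown and absorbs the intercept.

Roelant, Van Aelst and Croux (2009), extending Croux, Rousseeuw and Hössjer (1994), estimate $B$ from pairwise differences of residuals. Their generalized S-estimators (GS) need no intercept and reach a 50% breakdown point. Their bootstrap intervals also cover well in simulations with a distant cluster of bad leverage points. This success depends on the cluster being distant. Closer to the regression plane the influence function is nonzero, so outliers there cause a bias that does not decrease with $n$, and intervals of length $n^{-1/2}$ eventually miss $B$.

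For arbitrary contamination no estimator avoids such a bias (He and Simpson 1993), and valid intervals have to allow for it (Adrover, Salibian-Barrera and Zamar 2004). We show that the bias can be avoided if the outliers form finitely many clusters, each satisfying (1) with its own slope, predictor distribution and error distribution. This class contains all finite mixtures of point masses, of normal distributions, and of distributions under which $\mathbf y$ is independent of $\mathbf u$. No observation has to be recognizable as an outlier. Just as a difference eliminates an intercept, a suitable determinant of characteristic functions eliminates whole clusters. Our main technical result is that this elimination is stable, however the eliminated clusters degenerate or collide with each other.

When only the responses are contaminated, consistent estimators are known; see Suggala et al. (2019), d'Orsi, Novikov and Steurer (2021) and Diakonikolas et al. (2026). These results rely on uncontaminated predictors.

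Our model is also a mixture of regressions. Hennig (2000) studied its identifiability for normal errors. Hunter and Young (2012) and Ma et al. (2021) allow unknown error densities, and Bordes, Kojadinovic and Vandekerkhove (2013) prove asymptotic normality for two components of which one is known. In these three papers the mixing proportions do not depend on $\mathbf u$, which excludes clusters of leverage points. Proportions depending on $\mathbf u$ are treated by Huang and Yao (2012) for normal errors and by Butucea, Ngueyep Tzoumpe and Vandekerkhove (2017) for symmetric errors.

The closest work we know is Kitamura and Laage (2018), who also use conditional transforms of the response. They allow nonlinear regression functions and, in an extension, unrestricted proportions. They impose conditions on the transforms of the errors, and their estimator has a nonparametric rate. For linear regression functions we need no condition on the errors to identify the slopes. To our knowledge, the rate $n^{-1/2}$ has not been obtained before with all predictor and error distributions unspecified.

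Section 2 defines the models and the estimator and establishes identifiability. Section 3 gives the main result, a bound on the bias that yields the uniform rate. Section 4 treats asymptotic normality, and Section 5 confidence sets and their limits. Section 6 contains examples and Section 7 concludes. The proofs are collected in the Appendix.

## 2 Definition and identifiability

Throughout, $p$ and $q$ are fixed and $\|\cdot\|$ is the Euclidean norm of a vector or matrix.

**Definition 1** *A cluster with slope $B$ is the image of a product measure $G\otimes F$ under the map $(\mathbf u,\mathbf e)\mapsto(\mathbf u,B^T\mathbf u+\mathbf e)$, where $G$ is a finite measure on $\mathbb R^p$ and $F$ is a probability distribution on $\mathbb R^q$.*

The mass of $G$ is the proportion of the data in the cluster, and may be zero. A sum of clusters can have many representations. A point mass is a cluster with any slope, and mixtures of bivariate product distributions are in general not identifiable (Hall and Zhou 2003). The next theorem shows that all ambiguities are of these two kinds: they occur on a null set of predictor values, or among clusters with the same slope.

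**Theorem 1** *Suppose that two finite sums of clusters are equal. Then there is a Lebesgue null set $\mathcal N\subset\mathbb R^p$ such that, for every $B$, the clusters with slope $B$ in the first sum and those in the second sum add up to the same measure on $(\mathbb R^p\setminus\mathcal N)\times\mathbb R^q$.*

In particular, a finite mixture of linear regressions whose predictors have a density determines its slopes, and the part of the distribution belonging to each slope. It remains to say which slope is the regular one. We consider two ways of doing so.

**Definition 2** *Fix integers $r\ge1$, $K\ge0$ and numbers $M>0$, $\delta\ge0$. Consider probability distributions $H=\mu+\nu$, where the regular part $\mu$ is a sum of $r$ clusters with a common slope $B$, the outlying part $\nu$ is a sum of at most $K$ clusters, and all slopes have norm at most $M$.*

- *The majority model $\mathcal P(r,K,M,\delta)$ consists of the pairs $(B,H)$ for which $\mu$ has mass greater than $1/2$ and all slopes in $\nu$ are at distance at least $\delta$ from $B$.*
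- *The noise model $\mathcal P_0(r,K,M)$ consists of the pairs $(B,H)$ for which all slopes in $\nu$ are zero.*

Model (1) corresponds to $r=1$. Larger $r$ accommodates clusters parallel to the regular one. The number $\delta$ separates slopes only, and places no restriction on where the outliers lie.

Let $\kappa(\mathbf z)=\exp(-\|\mathbf z\|^2/2)$. For a finite signed measure $\sigma$ put

$$\|\sigma\|_\kappa^2=\iint\kappa(\mathbf z_1-\mathbf z_2)\,d\sigma(\mathbf z_1)\,d\sigma(\mathbf z_2). \tag{2}$$

This function of pairwise differences gives the maximum mean discrepancy of Gretton et al. (2012). We use it for minimum distance estimation, whose robustness is well known (Donoho and Liu 1988, Chérief-Abdellatif and Alquier 2022). Write $\mathbb H_n$ for the empirical distribution of $\mathbf z_1,\dots,\mathbf z_n$.

**Definition 3** *Let $\mathcal P$ be a majority model or a noise model. The estimator $\widehat B_n$ is the first element of a pair $(B',H')\in\mathcal P$ for which $\|H'-\mathbb H_n\|_\kappa$ is within $1/n$ of its infimum over $\mathcal P$.*

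Taking the first such pair in a countable dense subset of $\mathcal P$ makes $\widehat B_n$ measurable.

## 3 Bias and rate of convergence

A regular part is specified by $(B,G_1,\dots,G_r,F_1,\dots,F_r)$. The following conditions concern only the true regular part. They are not imposed on the outliers or on the fitted distributions.

**Condition 1** *The measures $G_k$ have Lebesgue densities $g_k$. In the majority model their total mass exceeds $1/2$. In the noise model their total mass is positive and $B\neq0$.*

**Condition 2** *The distributions $F_1,\dots,F_r$ are linearly independent. So are the $r(p+1)$ functions $g_k(\mathbf u)$ and $u_ag_k(\mathbf u)$, for $k\le r$ and $a\le p$, where functions that agree almost everywhere are identified.*

For $r=1$, Condition 2 follows from Condition 1.

We say that regular parts converge if their slopes converge and their $G_k$ and $F_k$ converge weakly. Let $\mathcal M$ be a compact set of regular parts, for instance a single one. A larger example, for the majority model with $r=1$, is the set of all regular parts with mass at least $0.6$ for which $\operatorname{ess\,sup}g$, $\int\log(1+\|\mathbf u\|)\,dG$ and $\int\log(1+\|\mathbf e\|)\,dF$ are at most a given constant. Define

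$$\omega(x)=\sup\big\{\|B'-B\|:\ (B,H)\in\mathcal P\text{ with regular part in }\mathcal M,\ (B',H')\in\mathcal P,\ \|H'-H\|_\kappa\le x\big\}.$$

**Theorem 2** *Let $\mathcal P$ be a majority model or a noise model, and let $\mathcal M$ be a compact set of regular parts that satisfy Condition 1.*

*(a) We have $\omega(x)\to0$ as $x\downarrow0$.*

*(b) Suppose also that the members of $\mathcal M$ satisfy Condition 2 and, in the majority model, that $\delta>0$. Then $\omega(x)\le Cx$ for all $x\ge0$, with a finite constant $C$ depending only on $\mathcal P$ and $\mathcal M$.*

Part (a) gives Fisher-consistency, and consistency uniformly over the outliers, even when $\delta=0$. In part (b) the constant does not depend on the positions, scales or shapes of the outlying clusters. Their slopes may coincide with each other, and $K$ may exceed their actual number.

For $0<\alpha<1$ put

$$a_n=\frac{1+\sqrt{\log(1/\alpha)}}{\sqrt n}.$$

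**Corollary 1** *Under the assumptions of Theorem 2(b), let $(B,H)\in\mathcal P$ have its regular part in $\mathcal M$. Draw $n$ independent observations from any distribution $\widetilde H$, and replace at most $n_0$ of them by arbitrary points. With probability at least $1-\alpha$,*

$$\|\widehat B_n-B\|\le C\Big(3a_n+2\|\widetilde H-H\|_\kappa+\frac{3n_0}{n}\Big).$$

With $\widetilde H=H$ and $n_0=0$ this is the parametric rate. In general, the bias is bounded by the distance from the outlier distribution to the nearest admissible sum of $K$ clusters. That distance takes the place of the outlier fraction in the usual bias bounds.

## 4 Influence function and asymptotic normality

In this section $H$ is a sum of $m$ nonzero clusters, with $m$ known. They have distinct slopes $B_1,\dots,B_m$ of norm at most $M$, predictor densities $g_k$, and error characteristic functions $\varphi_k$. We construct estimating equations with finitely many unknowns.

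Fix $\mathbf t_1,\dots,\mathbf t_J\in\mathbb R^q$, with $J=2m^2+q+1$. Let $\theta$ collect $m$ slopes and complex numbers $c_{jk}$, normalized by $c_{1k}=1$, and regard it as a real vector. Its true value $\theta_0$ has $c_{jk}=\varphi_k(\mathbf t_j)/\varphi_k(\mathbf t_1)$. Define the $J\times m$ matrix $A(\mathbf u;\theta)$ by

$$A_{jk}(\mathbf u;\theta)=c_{jk}\exp(\mathrm i\,\mathbf u^TB_k\mathbf t_j). \tag{3}$$

Let $\psi(\mathbf z;\theta)$ be $\kappa(\mathbf u)$ times the vector of all minors of order $m+1$ of the matrix obtained by appending the column $(\exp(\mathrm i\,\mathbf t_j^T\mathbf y))_{j\le J}$ to $A(\mathbf u;\theta)$. Given $\mathbf u$, the mean of this column lies in the column space of $A(\mathbf u;\theta_0)$. Hence $E[\psi(\mathbf z;\theta_0)\mid\mathbf u]=0$, whatever the $g_k$ are. This is functional differencing in the sense of Bonhomme (2012). As in Lavergne and Patilea (2013), we turn the conditional restriction into the criterion

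$$Q_n(\theta)=\frac1{n^2}\sum_{i,l}\kappa(\mathbf u_i-\mathbf u_l)\,\psi(\mathbf z_i;\theta)^*\psi(\mathbf z_l;\theta).$$

The criterion also vanishes when two columns of $A$ coincide, so a starting value is needed. Minimize $\|H'-\mathbb H_n\|_\kappa$, to within $1/n$, over probability distributions $H'$ that are sums of $m$ clusters with slopes of norm at most $M$. Let $\widehat\theta_n$ be the parameter of the result, and let $\widetilde\theta_n$ be a stationary point of $Q_n$ closest to $\widehat\theta_n$. Both are given an arbitrary value when undefined.

**Theorem 3** *Let $H$ be as above. For almost every $(\mathbf t_1,\dots,\mathbf t_J)$ such that all $\varphi_k(\mathbf t_j)$ are nonzero, and after relabelling the estimated clusters,*

$$\sqrt n(\widetilde\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nIF(\mathbf z_i)+o_P(1),$$

*where $IF$, given in (A.8), is bounded and has mean zero. In particular, the estimators of all slopes are jointly asymptotically normal and centered at the true slopes.*

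The requirement $\varphi_k(\mathbf t_j)\ne0$ holds whenever the $\mathbf t_j$ are close enough to the origin. The errors need not have densities, and the $g_k$ need not be smooth.

## 5 Robust inference

### 5.1 Confidence sets

For a majority or noise model $\mathcal P$, define

$$\mathcal C_n=\{B':\ \|H'-\mathbb H_n\|_\kappa\le a_n\text{ for some }H'\text{ with }(B',H')\in\mathcal P\}.$$

**Theorem 4** *Let the data be a random sample from $H$, where $(B,H)\in\mathcal P$. For every $n$ there is an event of probability at least $1-\alpha$ on which $B\in\mathcal C_n$. If the regular part belongs to $\mathcal M$, then on the same event all points of $\mathcal C_n$ are within $\omega(2a_n)$ of $B$. Under the assumptions of Theorem 2(b), this distance is at most $2Ca_n$.*

For point estimation, $K$, $M$ and $\delta$ need not be known. The models $\mathcal P(r,L,L,1/L)$, $L=1,2,\dots$, are nested, and so are the models $\mathcal P_0(r,L,L)$. Take any point of the first nonempty confidence set in the sequence. On the event of Theorem 4 it belongs to the confidence set of the first model that contains the truth. It therefore obeys the bound of Theorem 4 for that model.

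### 5.2 Limits

For confidence sets, neither the bound on $K$ nor the separation can be omitted. The second example below is the usual moment matching construction for mixtures (Heinrich and Kahn 2018).

**Theorem 5** *Let $p=q=1$.*

*(a) There is a $b>0$ with the following property. For every $n$, a confidence set with coverage at least $1-\alpha$ on $\bigcup_K\mathcal P(1,K,2,1)$ contains both $0$ and $b$ with probability at least $1-2\alpha$ under the standard bivariate normal distribution.*

*(b) There are a $c>0$, depending on $\alpha$, and a regular part $\mu$ satisfying Conditions 1 and 2 with the following property. For every $n$, a confidence set with coverage at least $1-\alpha$ on $\mathcal P(1,1,1,0)$ has diameter at least $cn^{-1/6}$ with probability at least $1-3\alpha$, under some distribution in this model with regular part $\mu$.*

## 6 Examples

*The simulation designs for GS-estimators.* In Section 6.2 of Roelant et al. (2009), the vertical outliers only change the error distribution, so the data form a single cluster. The bad leverage points have predictors and responses drawn separately from normal distributions. They form one cluster with slope zero, while $B\neq0$. Theorems 2 and 4 apply with the noise model and $r=1$, and Theorem 3 applies with $m=2$. They continue to apply if the cluster is moved into the middle of the regular data, or if it contains 99% of the observations.

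*Shifted predictors.* Let $\mathbf u$ and $\mathbf e$ be standard normal. Suppose that a fraction, strictly between 0 and 1, of the predictors is recorded as $\mathbf u+\mathbf v$, with $B^T\mathbf v\ne0$. These bad leverage points form a cluster with the same slope $B$, predictor distribution $N(\mathbf v,I_p)$ and error distribution $N(-B^T\mathbf v,I_q)$. The ratio of the two predictor densities is a nonconstant exponential, so it is not a ratio of affine functions. Condition 2 thus holds with $r=2$, and the slope can be estimated at rate $n^{-1/2}$.

## 7 Conclusion

Under arbitrary contamination, the bias of a robust slope estimator can only be bounded. We showed that it can be removed when the outliers form finitely many linear clusters and the regular part satisfies Condition 1. Under the further assumptions of Theorem 2(b), inference at the parametric rate is possible uniformly over the outliers.

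Several questions remain open. The constant $C$ comes from a compactness argument, and we have no bound on its growth with $K$, $p$ and $q$. The estimators solve nonconvex problems for which we give no fast algorithm. Unlike GS-estimators they are not affine equivariant, and we do not claim that they are efficient. When there are parallel clusters, Theorem 2(b) requires their number $r$ to be known.

## A Appendix

Let $\Phi$ denote the standard normal distribution in the relevant dimension. For a finite complex measure $\tau$ with Fourier transform $\hat\tau$, put $\|\tau\|_\kappa^2=\int|\hat\tau|^2d\Phi$. This agrees with (2) for signed measures.

For a signed measure $\sigma$ on $\mathbb R^{p+q}$ and $\mathbf t\in\mathbb R^q$, let $\sigma^{\mathbf t}$ be the $\mathbf u$-marginal of $e^{\mathrm i\mathbf t^T\mathbf y}\sigma(d\mathbf u,d\mathbf y)$. By Fubini's theorem,

$$\|\sigma\|_\kappa^2=\int\|\sigma^{\mathbf t}\|_\kappa^2\,d\Phi(\mathbf t). \tag{A.1}$$

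If $\sigma$ is a cluster with slope $B$ and error characteristic function $\varphi$, then

$$\sigma^{\mathbf t}(d\mathbf u)=\varphi(\mathbf t)\,e^{\mathrm i\mathbf u^TB\mathbf t}\,G(d\mathbf u). \tag{A.2}$$

Let $\mathcal E(c)$ be the set of entire functions $P$ on $\mathbb C^p$ with $|P(\mathbf u)|\le ce^{c\|\mathbf u\|}$. By Montel's theorem it is compact under locally uniform convergence. A nonzero member vanishes only on a null subset of $\mathbb R^p$. For $P\in\mathcal E(c)$, shifting the contour gives

$$\Big|\int\kappa(\mathbf u)P(\mathbf u)e^{-\mathrm i\mathbf s^T\mathbf u}d\mathbf u\Big|=\kappa(\mathbf s)\Big|\int\kappa(\mathbf u)P(\mathbf u-\mathrm i\mathbf s)\,d\mathbf u\Big|\le c'\kappa(\mathbf s)e^{c\|\mathbf s\|}.$$

Fourier inversion and the Cauchy–Schwarz inequality then yield

$$\Big|\int\kappa P\,d\tau\Big|\le c''\|\tau\|_\kappa \tag{A.3}$$

for all finite complex measures $\tau$ on $\mathbb R^p$, with $c''$ depending only on $c$ and $p$.

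**Lemma 1** *Let $P(\mathbf u)=\sum_{j=1}^Nw_je^{\mathrm i\xi_j^T\mathbf u}$, with complex $w_j$ and real frequencies $\xi_j$ of norm at most $L$. Put $|P|_*=\max\{|\partial^\beta P(0)|:\beta_1,\dots,\beta_p<N\}$.*

*(a) For every multi-index $\beta$, $|\partial^\beta P(0)|\le(1+L)^{N|\beta|}|P|_*$. Hence $|P(\mathbf u)|\le|P|_*e^{c\|\mathbf u\|}$ on $\mathbb C^p$, with $c=c(N,L,p)$.*

*(b) Let $P_1$ be the sum of some of the terms of $P$. If their frequencies are at distance at least $\gamma>0$ from those of the remaining terms, then $|P_1|_*\le c(N,L,p,\gamma)\,|P|_*$.*

**Proof of Lemma 1.** For each coordinate $a$ we have $\prod_j(\partial_a-\mathrm i\xi_{ja})P=0$. If $\beta_a\ge N$, this expresses $\partial^\beta P(0)$ as a combination of derivatives of lower order, with coefficients whose absolute values sum to at most $(1+L)^N$. Induction on $|\beta|$ and Taylor's formula give (a).

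For (b), let $S_1$ and $S_2$ be the two sets of frequencies, and put

$$\Pi(\xi)=1-\prod_{\xi'\in S_1}\Big(1-\prod_{\xi''\in S_2}\frac{(\xi-\xi'')^T(\xi'-\xi'')}{\|\xi'-\xi''\|^2}\Big).$$

This polynomial equals 1 on $S_1$ and 0 on $S_2$, so $P_1=\Pi(-\mathrm i\partial)P$. Its degree and coefficients are bounded in terms of $N,L,p,\gamma$. Now apply (a). □

Given matrices $b_1,\dots,b_m\in\mathbb R^{p\times q}$, not necessarily distinct, call $(\mathbf t_1,\dots,\mathbf t_J)$ *generic* if

$$\sum_{j=1}^J(b_{k_j}-b_{l_j})\mathbf t_j\ne0$$

for every choice of indices such that the matrices $b_{k_j}-b_{l_j}$ are not all zero. The tuples that are not generic form a finite union of proper subspaces.

The next lemma extracts the clusters with slope near $B$ from a sum of clusters. It selects a largest minor, as in the maximal volume principle of matrix approximation (Goreinov and Tyrtyshnikov 2001).

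**Lemma 2** *Let $J>m$, let $(\mathbf t_1,\dots,\mathbf t_J)$ be generic for $b_1,\dots,b_m$, and let $I=\{k:b_k=B\}$ for some matrix $B$. Define $|\cdot|_*$ with $N=m!$. There are a neighborhood of $(b_1,\dots,b_m)$ and a constant $c$ with the following property. For all $(B_1,\dots,B_m)$ in the neighborhood and all complex $c_{jk}$, let $A_{jk}(\mathbf u)=c_{jk}e^{\mathrm i\mathbf u^TB_k\mathbf t_j}$. Then there are a set $R\subset\{1,\dots,J\}$ of size $m$ and functions $D,\lambda_{jl}\in\mathcal E(c)$, with $|D|_*=1$, such that*

$$D(\mathbf u)A_{jk}(\mathbf u)\,1\{k\in I\}=\sum_{l\in R}\lambda_{jl}(\mathbf u)A_{lk}(\mathbf u) \tag{A.4}$$

*for all $j\notin R$, all $k\le m$ and all $\mathbf u$.*

**Proof of Lemma 2.** Suppose first that $(c_{jk})$ has rank $m$. For a set $R$ of $m$ rows, $\det A_R$ is a sum of $m!$ exponentials with bounded frequencies. Choose $R$ to maximize $d=|\det A_R|_*$. Then $d>0$, because some minor is nonzero at $\mathbf u=0$.

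Fix $j\notin R$. Let $P_{jl}$ be the determinant of $A_R$ with row $l$ replaced by $(A_{jk}1\{k\in I\})_{k\le m}$. By Cramer's rule, (A.4) holds with $D=\det A_R/d$ and $\lambda_{jl}=P_{jl}/d$.

Put $R'=(R\setminus\{l\})\cup\{j\}$. Up to sign, $P_{jl}$ consists of those terms in the Leibniz expansion of $\det A_{R'}$ that assign row $j$ to a column in $I$. The frequency of such a term and the frequency of one of the remaining terms differ by

$$\sum_{i\in R'}(B_{k_i}-B_{k'_i})\mathbf t_i,\qquad\text{where }k_j\in I\text{ and }k'_j\notin I.$$

At $(b_1,\dots,b_m)$ these finitely many vectors are nonzero, by genericity. So on a neighborhood their norms are at least some $\gamma>0$. Lemma 1(b) and the choice of $R$ give

$$|P_{jl}|_*\le c_1|\det A_{R'}|_*\le c_1d.$$

By Lemma 1(a), $D$ and the $\lambda_{jl}$ lie in a class $\mathcal E(c)$ that does not depend on the $c_{jk}$ or the $B_k$.

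If $(c_{jk})$ has lower rank, approximate it by matrices of rank $m$. Along a subsequence $R$ is constant, and $D$ and the $\lambda_{jl}$ converge in $\mathcal E(c)$. Both (A.4) and $|D|_*=1$ pass to the limit. □

Let $\sigma$ be a sum of $m$ clusters with signs $\pm$ and slopes $B_k$, and let $\sigma_I$ be the sum of the terms with $k\in I$. Take $c_{jk}=\varphi_k(\mathbf t_j)$ in Lemma 2, multiply (A.4) by $\pm G_k(d\mathbf u)$ and sum over $k$. By (A.2),

$$D\,\sigma_I^{\mathbf t_j}=\sum_{l\in R}\lambda_{jl}\,\sigma^{\mathbf t_l}\qquad(j\notin R). \tag{A.5}$$

**Proof of Theorem 1.** Let $\sigma=0$ be the difference of the two sums, with $m$ clusters in all and slopes $b_1,\dots,b_m$. Let $\mathcal N$ be a null set carrying the singular parts of all $G_k$. Fix $B$ and put $I=\{k:b_k=B\}$.

Let $U$ be the set of $\mathbf t$ for which $\sigma_I^{\mathbf t}$ does not vanish on $\mathbb R^p\setminus\mathcal N$. It is open, since $\mathbf t\mapsto\sigma_I^{\mathbf t}$ is continuous in total variation. If $U$ is not empty, choose a generic tuple of $m+1$ points in $U$. By (A.5), $D\sigma_I^{\mathbf t_j}=0$ for one of them. Outside $\mathcal N$ the measure $\sigma_I^{\mathbf t_j}$ is absolutely continuous, and $D\neq0$ almost everywhere. So $\sigma_I^{\mathbf t_j}$ vanishes there, contradicting $\mathbf t_j\in U$.

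Thus $U$ is empty. The restriction of $\sigma_I$ to $(\mathbb R^p\setminus\mathcal N)\times\mathbb R^q$ has zero Fourier transform and is therefore zero. □

**Lemma 3** *Let $H_n$ and $H_n'$ be probability distributions that are sums of boundedly many clusters with bounded slopes, and let $\|H_n-H_n'\|_\kappa\to0$. Along a subsequence, the numbers of clusters are constant, the slopes converge, and each cluster converges vaguely to a cluster with the limiting slope. The two limiting sums are equal.*

**Proof of Lemma 3.** Choose a subsequence along which the numbers of clusters are constant and, for each cluster, $B_n\to B$, and $G_n\to G$ and $F_n\to F$ vaguely. Then $G_n\otimes F_n\to G\otimes F$ vaguely. If $f$ is continuous with compact support, the functions $f(\mathbf u,B_n^T\mathbf u+\mathbf e)$ are supported in a common compact set and converge uniformly. So the cluster converges vaguely to the image of $G\otimes F$. This is a cluster with slope $B$, once the mass of $F$ is moved into $G$.

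Let $\sigma$ be the difference of the limiting sums. By the Cauchy–Schwarz inequality, $|\kappa*(H_n-H_n')|\le\|H_n-H'_n\|_\kappa$ everywhere. Since $\kappa$ vanishes at infinity, it follows that $\kappa*\sigma=0$. Taking Fourier transforms gives $\sigma=0$. □

**Proof of Theorem 2.** Consider pairs $(B_n,H_n)$ and $(B_n',H_n')$ in $\mathcal P$, with $H_n=\mu_n+\nu_n$, $H_n'=\mu_n'+\nu_n'$ and $\mu_n\in\mathcal M$. We pass to subsequences freely. In particular, we may assume that the numbers of clusters are constant, that all slopes converge, and that $\mu_n$ converges to some $\mu\in\mathcal M$ with slope $B$. Put $\sigma_n=H_n-H_n'$ and $\Delta_n=B_n'-B_n$.

(a) If the claim fails, we can arrange that $\|\sigma_n\|_\kappa\to0$ and $B_n'\to B'\ne B$. Lemma 3 gives $\mu+\nu=\mu'+\nu'$ for the vague limits. By Theorem 1, outside $\mathcal N\times\mathbb R^q$ the measure $\mu$ is bounded by the sum of the clusters with slope $B$ on the right-hand side. All of these belong to $\nu'$, and $\mu(\mathcal N\times\mathbb R^q)=0$ by Condition 1.

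In the majority model, $\nu'$ has mass at most $1/2$, while $\mu$ has mass greater than $1/2$. In the noise model, $\nu'$ has no cluster with slope $B\neq0$, while $\mu\ne0$. Both cases are contradictory.

(b) If the claim fails, we can arrange that $\eta_n=\|\Delta_n\|>0$ and $\|\sigma_n\|_\kappa=o(\eta_n)$. Since $\eta_n\le2M$, part (a) gives $\eta_n\to0$. We may assume that $\Delta_n/\eta_n\to\Delta\ne0$. Fix a coordinate $a$ for which the linear form $\ell(\mathbf t)=(\Delta\mathbf t)_a$ is nonzero. By (A.1) we may also assume that

$$\|\sigma_n^{\mathbf t}\|_\kappa=o(\eta_n)\quad\text{for almost every }\mathbf t. \tag{A.6}$$

Write $G_{kn},\varphi_{kn}$ for the predictor measures and error characteristic functions of $\mu_n$, and $G'_{kn},\varphi'_{kn}$ for those of $\mu_n'$. Write $g_k,\varphi_k$ for the predictor densities and error characteristic functions of $\mu$.

*Step 1: eliminating the outliers.* Let $m$ be the number of clusters in $\sigma_n$. The slopes in $\mu_n$ and $\mu_n'$ tend to $B$. The slopes in $\nu_n$ and $\nu_n'$ have limits different from $B$, because $\delta>0$ in the majority model and $B\neq0$ in the noise model. So the set $I$ of Lemma 2 consists exactly of the clusters of $\mu_n$ and $\mu_n'$.

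Let $\mathcal V$ be the complex span of the continuous functions $\varphi_k$ and $\ell\varphi_k$, $k\le r$, and let $d$ be its dimension. Call a $d$-tuple of points *determining* if no nonzero element of $\mathcal V$ vanishes at all of them. The determining tuples form a nonempty open set. We can therefore choose $m+1$ determining tuples whose $J=(m+1)d$ points satisfy (A.6) and are generic for the limiting slopes.

Apply Lemma 2 to $\sigma_n$ for large $n$. We may assume that $R$ is constant and that $D_n\to D$ in $\mathcal E(c)$, with $|D|_*=1$. As $R$ has $m$ elements, one of the determining tuples, say $T$, avoids it.

For $\mathbf t\in T$ and a polynomial $P$, integrate $\kappa(\mathbf u)P(\mathbf u)e^{-\mathrm i\mathbf u^TB_n'\mathbf t}$ against both sides of (A.5). By (A.3) and (A.6), the right-hand side contributes $o(\eta_n)$. Using (A.2) on the left, we obtain

$$\sum_{k=1}^r\varphi_{kn}(\mathbf t)\int\kappa PD_n\,e^{-\mathrm i\mathbf u^T\Delta_n\mathbf t}\,dG_{kn}=\sum_{k=1}^r\varphi'_{kn}(\mathbf t)\int\kappa PD_n\,dG'_{kn}+o(\eta_n). \tag{A.7}$$

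*Step 2: choosing the polynomials.* Let $\mathcal W$ be the complex span of the $r(p+1)$ functions in Condition 2. Suppose that $f\in\mathcal W$ and $\int\kappa PDf\,d\mathbf u=0$ for all polynomials $P$. The Fourier transform of $\kappa Df$ is entire and all its derivatives vanish at the origin. Hence $\kappa Df=0$, and $f=0$ almost everywhere.

Every linear functional on $\mathcal W$ therefore has the form $f\mapsto\int\kappa PDf\,d\mathbf u$. For $k\le r$, choose $P_k$ and $P_{r+k}$ to represent the coefficients of $g_k$ and of $u_ag_k$, respectively, in the basis of Condition 2.

*Step 3: comparing ranks.* Let $X_n$ and $X_n'$ be the $2r\times d$ matrices formed by the sums on the left and right of (A.7). Their rows are indexed by $P_1,\dots,P_{2r}$ and their columns by $\mathbf t\in T$. Define $X_n^0$ like $X_n$, but without the exponential. Both $X_n^0$ and $X_n'$ have rank at most $r$.

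For each polynomial $P$, the functions $\kappa PD_n$ are uniformly bounded and converge uniformly on $\mathbb R^p$. Weak convergence of the regular parts gives

$$X_n^0\to X^0=\begin{pmatrix}V\\0\end{pmatrix},\qquad V=(\varphi_k(\mathbf t))_{k\le r,\ \mathbf t\in T}.$$

Here $V$ has rank $r$, because the $\varphi_k$ are linearly independent and $T$ is determining. Expanding the exponential to first order gives $(X_n-X_n^0)/\eta_n\to-\mathrm iY$, where

$$Y_{j,\mathbf t}=\sum_{k=1}^r\varphi_k(\mathbf t)\int\kappa P_jD\,(\mathbf u^T\Delta\mathbf t)\,g_k\,d\mathbf u.$$

In particular, $Y_{r+k,\mathbf t}=\ell(\mathbf t)\varphi_k(\mathbf t)$. By (A.7), we also have $(X_n'-X_n^0)/\eta_n\to-\mathrm iY$.

Near $X^0$ the matrices of rank at most $r$ form a smooth manifold. Both $X_n'$ and $X_n^0$ lie on it and converge to $X^0$. Applying the mean value theorem to its local defining equations shows that $-\mathrm iY$ is tangent to it at $X^0$. The tangent space consists of the matrices $Z_1X^0+X^0Z_2$, and the last $r$ rows of such a matrix lie in the row space of $V$.

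So each $\ell\varphi_k$ agrees on $T$ with a linear combination of $\varphi_1,\dots,\varphi_r$. As $T$ is determining, they agree everywhere. Multiplication by $\ell$ thus maps the span of the $\varphi_k$ into itself, and has an eigenfunction $\varphi\ne0$ there. But $(\ell-\lambda)\varphi=0$ forces $\varphi$ to vanish outside a hyperplane, and hence everywhere by continuity. This contradiction proves (b). □

**Proof of Corollary 1.** For the empirical distribution $\mathbb H_n^0$ of the sample before replacement, $E\|\mathbb H_n^0-\widetilde H\|_\kappa^2\le1/n$. Two point masses are at distance at most $\sqrt2$, so changing one observation changes this norm by at most $\sqrt2/n$. The bounded differences inequality (McDiarmid 1989) gives

$$P\big(\|\mathbb H_n^0-\widetilde H\|_\kappa>n^{-1/2}+x\big)\le e^{-nx^2}\qquad(x>0).$$

With probability at least $1-\alpha$, therefore,

$$\|\mathbb H_n-H\|_\kappa\le a_n+\|\widetilde H-H\|_\kappa+\sqrt2\,n_0/n.$$

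The fitted distribution $H'$ satisfies $\|H'-H\|_\kappa\le2\|\mathbb H_n-H\|_\kappa+1/n$. Now apply Theorem 2(b). □

**Proof of Theorem 3.** For almost every $\mathbf t$, the functions $g_k(\mathbf u)e^{\mathrm i\mathbf u^TB_k\mathbf t}$, $k\le m$, are linearly independent. To see this, consider their Gram matrix for the weight $\kappa/\sum_kg_k$ on $\{\sum_kg_k>0\}$. It is analytic in $\mathbf t$. Along any ray on which the $B_k\mathbf t$ are distinct, it tends to a positive diagonal matrix by the Riemann–Lebesgue lemma. So its determinant is nonzero almost everywhere.

We may thus assume that this independence holds at each $\mathbf t_j$, that the tuple is generic, and that any $q+1$ of its points are affinely independent. The minors of order $m$ of $A=A(\mathbf u;\theta_0)$ are then sums of exponentials with distinct frequencies and nonzero coefficients. Hence $A$ has rank $m$ for almost every $\mathbf u$.

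Let $\xi(\mathbf z;\theta)$ be the function $\mathbf s\mapsto\psi(\mathbf z;\theta)e^{\mathrm i\mathbf s^T\mathbf u}$, regarded as an element of the real Hilbert space of complex vector-valued functions in $L^2(\Phi)$. Let $\Psi_n(\theta)$ be its sample mean and $\Psi(\theta)$ its expectation, so that $Q_n=\|\Psi_n\|^2$. Owing to the factor $\kappa(\mathbf u)$, each derivative of $\xi$ with respect to $\theta$ is bounded on compact sets of $\theta$, uniformly in $\mathbf z$.

Put $h_k=\varphi_k(\mathbf t_1)g_k$, and let $A_k$ denote column $k$ of $A$. By (A.2),

$$\Psi(\theta)(\mathbf s)=\int e^{\mathrm i\mathbf s^T\mathbf u}\kappa(\mathbf u)\,A_1(\mathbf u;\theta)\wedge\dots\wedge A_m(\mathbf u;\theta)\wedge A(\mathbf u;\theta_0)h(\mathbf u)\,d\mathbf u.$$

In particular $\Psi(\theta_0)=0$. We show that the derivative $\dot\Psi$ at $\theta_0$ is injective.

Suppose that $\dot\Psi\dot\theta=0$, and let $\dot A$ be the derivative of $A$ in the direction $\dot\theta=(\dot B_k,\dot c_{jk})$. Differentiating the last display and inverting the Fourier transform gives $A_1\wedge\dots\wedge A_m\wedge\dot Ah=0$ almost everywhere. So for almost every $\mathbf u$ there is a $\zeta(\mathbf u)\in\mathbb C^m$ with

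$$\dot Ah+A\zeta=0.$$

Here $\dot A_{jk}=\ell_{jk}A_{jk}$, with the affine functions $\ell_{jk}(\mathbf u)=\dot c_{jk}/c_{jk}+\mathrm i\,\mathbf u^T\dot B_k\mathbf t_j$.

At each such $\mathbf u$, the $J\times2m$ matrix $[A(\mathbf u;\theta_0+\eta\dot\theta),\,A(\mathbf u;\theta_0)]$ maps the vector $(h,-h+\eta\zeta)$ to $O(\eta^2)$ as $\eta\to0$. Fix $k$ and apply Lemma 2 to this matrix, with $I$ consisting of the two columns whose slopes tend to $B_k$. Multiply (A.4) by the entries of the vector, sum over the columns and divide by $\eta$. Let $\eta\to0$ along a sequence for which $R$ is constant and $D$ converges. The limit of $D$ is nonzero almost everywhere, so

$$\ell_{jk}h_k+\zeta_k=0\quad\text{almost everywhere, for all but at most }2m\text{ values of }j.$$

Since $J=2m^2+q+1$, this holds for all $k$ simultaneously on a set $T$ of at least $q+1$ rows. As $h_k\neq0$ on a set of positive measure, the affine function $\ell_{jk}$ is the same for all $j\in T$. Affine independence of the $\mathbf t_j$ gives $\dot B_k=0$. The $\ell_{jk}$ are therefore constants, with a common value $v_k$ for $j\in T$, and $\zeta_k=-v_kh_k$.

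For every row $j$ we now have $\sum_k(\ell_{jk}-v_k)A_{jk}h_k=0$ almost everywhere. The linear independence shown at the start gives $\ell_{jk}=v_k$ for all $j$ and $k$. Finally $\dot c_{1k}=0$ gives $v_k=0$. Hence $\dot\theta=0$.

We have $\|\Psi_n(\theta_0)\|=O_P(n^{-1/2})$, and $\dot\Psi_n(\theta_0)\to\dot\Psi$ in probability. The gradient of $Q_n$ at $\theta_0$ is thus $2\dot\Psi^*\Psi_n(\theta_0)+o_P(n^{-1/2})$. Uniformly near $\theta_0$, its Hessian is $2\dot\Psi^*\dot\Psi+O(\|\theta-\theta_0\|)+o_P(1)$, and $\dot\Psi^*\dot\Psi$ is positive definite. With probability tending to one, $Q_n$ is therefore strongly convex on a fixed ball around $\theta_0$ and has exactly one stationary point there. Taylor's formula gives the stated expansion for this point, with

$$IF(\mathbf z)=-(\dot\Psi^*\dot\Psi)^{-1}\dot\Psi^*\xi(\mathbf z;\theta_0). \tag{A.8}$$

This point equals $\widetilde\theta_n$ with probability tending to one, provided that $\widehat\theta_n$ is consistent up to labelling. The fitted distributions converge to $H$ in $\|\cdot\|_\kappa$ in probability, so it suffices to consider a deterministic sequence of fits converging to $H$.

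By Lemma 3, along a subsequence their $m$ clusters converge vaguely to clusters with sum $H$. These are bounded by $H$, so they have predictor densities. As $H$ has $m$ distinct slopes, Theorem 1 shows that they are the true clusters in some order. No mass is lost, so the convergence is weak. The slopes and the error characteristic functions therefore converge, which proves consistency. □

**Proof of Theorem 4.** By the proof of Corollary 1, the event $\|\mathbb H_n-H\|_\kappa\le a_n$ has probability at least $1-\alpha$. On this event $B\in\mathcal C_n$, and each $B'\in\mathcal C_n$ belongs to a pair $(B',H')\in\mathcal P$ with $\|H'-H\|_\kappa\le2a_n$. The definition of $\omega$ and Theorem 2(b) complete the proof. □

**Proof of Theorem 5.** (a) Let $\phi$ be the standard normal density and $H$ the standard bivariate normal distribution, which is a cluster with slope 0. Let $\mu'$ have density $0.9\,\phi(u)\phi(y-bu)$ on $\{|u|\le3,\ |y-bu|\le3\}$. It is a cluster with slope $b$ and mass greater than $1/2$, and $\mu'\le H$ for some small $b\in(0,1]$.

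Approximate the density of $H-\mu'$ in $L^1$ by nonnegative step functions of $(u,y-2u)$ with the same integral. Each is a finite sum of clusters with slope 2. So $H$ is a limit in total variation of distributions $H_j$ with $(b,H_j)\in\bigcup_K\mathcal P(1,K,2,1)$. For fixed $n$, the confidence set therefore contains $b$ with probability at least $1-\alpha$ under $H$. The same is true of 0.

(b) Let $H_b$ be the distribution of $(u,bu+e)$, with $u$ uniform on $[0,1]$ and $e$ an independent standard normal variable. For $0<\gamma\le1/3$ put

$$H=\tfrac23H_0+\tfrac13H_{3\gamma},\qquad H'=\tfrac23H_{2\gamma}+\tfrac13H_{-\gamma}.$$

Then $(0,H)$ and $(2\gamma,H')$ belong to $\mathcal P(1,1,1,0)$, and $H$ has regular part $\mu=\frac23H_0$. The moments $m_j$ and $m_j'$ of the two distributions of slopes agree for $j\le2$. Since $H\ge\frac23H_0$ and $\int(dH_b/dH_0)\,dH_{b'}=Ee^{bb'u^2}$,

$$\chi^2(H',H)\le\frac32\sum_{j\ge3}\frac{(m_j-m_j')^2}{j!}=O(\gamma^6).$$

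Take $2\gamma=cn^{-1/6}$, with $c$ so small that the total variation distance between the distributions of the two samples is at most $\alpha$ for all $n$. Under $H$, the confidence set contains 0 with probability at least $1-\alpha$, and $2\gamma$ with probability at least $1-2\alpha$. □
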